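\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimax Posterior Contraction and Exact Risk for Recovering\\
Initial States in Nonlinear Subdiffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the initial state of a semilinear subdiffusion equation of order $\alpha\in(0,1)$ can be recovered from $N$ noisy values of the solution at random space-time points. For an initial state of Sobolev regularity $\gamma>d/2$, the minimax rate in $H^\xi$ is $N^{-(\gamma-\xi)/(2\gamma+2\mu+d)}$ with $\mu=\min\{2,1/\alpha\}$, except that $N$ is replaced by $N\log N$ when $\alpha=1/2$. The posterior of a suitably rescaled Whittle--Mat\'ern prior contracts at this rate, without truncation or logarithmic loss. This improves both the upper and the lower bound of Lu, Zu and Jia and answers their question on matching bounds. We also compute the exact asymptotic minimax constant. It does not depend on the nonlinearity, and it is attained by the posterior mean of a Gaussian prior.
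\end{abstract}

\section{Introduction}\label{sec:introduction}

The initial state of a diffusion process usually has to be inferred from later measurements, which are finite in number and noisy. This is a statistical inverse problem for a partial differential equation (PDE). Its difficulty depends on how quickly the equation damps fine spatial detail, and on how much of that decay the measurements see.

In the Bayesian approach, the unknown function receives a prior and inference is based on the posterior \cite{Stuart}. The procedure can be judged by the rate at which the posterior contracts around the true parameter, with the minimax rate as the benchmark \cite{GvdV,GN}. For nonlinear PDE models, most contraction theorems use the rescaled Gaussian priors of Monard, Nickl and Paternain \cite{MNP}; see \cite{GiordanoNickl,NicklBook}.

Among evolution equations, Kekkonen \cite{Kekkonen} obtained optimal rates for an absorption coefficient in the heat equation with truncated priors, and Kow and Wang \cite{KowWang} treated a potential in a subdiffusion equation. For the initial state of a reaction--diffusion equation, which is the case $\alpha=1$, Nickl \cite{NicklBvM} proved Lipschitz stability in $H^{-1}$ from space-time data and a Bernstein--von Mises theorem in weak norms. More recently, Giordano and Szab\'o \cite{GS} derived adaptive rates, up to logarithms, for truncated priors in elliptic problems. Dolera, Favaro and Giordano \cite{DFG} used Wasserstein methods to obtain minimax Sobolev rates in exponential families and linear inverse problems.

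Our starting point is the work of Lu, Zu and Jia \cite{LZJ} on the initial state of a semilinear subdiffusion equation in dimension $d\le3$. For a compactly supported truth in $H^\gamma$, they proved contraction in $H^\xi$, $-1\le\xi\le\bar\gamma$, at the rate
\begin{equation}\label{eq:old}
N^{-\frac23\cdot\frac{\gamma+1}{2\gamma+2+d}\cdot\frac{\bar\gamma-\xi}{\bar\gamma+1}},
\qquad \bar\gamma\ge2,\quad 1+d/2<\bar\gamma<\gamma-d/2 .
\end{equation}
Their proof builds on the fixed-time stability estimate of Wu, Yang and Zhou \cite{WYZ}. They also proved the lower bound $N^{-(\gamma-\xi)/(2\gamma+2+d)}$ and asked whether matching bounds hold. We show that neither bound is sharp. The minimax rate is
\begin{equation}\label{eq:new}
N^{-\frac{\gamma-\xi}{2\gamma+4+d}}\ \ (\alpha<\tfrac12),\qquad
(N\log N)^{-\frac{\gamma-\xi}{2\gamma+4+d}}\ \ (\alpha=\tfrac12),\qquad
N^{-\frac{\gamma-\xi}{2\gamma+2/\alpha+d}}\ \ (\alpha>\tfrac12).
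\end{equation}

The paper makes three contributions. First, we identify a norm on initial states for which the forward map is bi-Lipschitz (Theorem~\ref{thm:stability}). Second, we prove that the Whittle--Mat\'ern prior of \cite{LZJ}, with a scaling that depends on $\alpha$, attains \eqref{eq:new}, and that no estimator does better (Theorems~\ref{thm:contraction} and~\ref{thm:lower}). This holds in every dimension, for all $\gamma>d/2$, and for a class of nonlinearities that includes $f(u)=u-u^3$. Third, for $f\in C^1$ we find the exact minimax constant and a Gaussian prior that attains it (Theorem~\ref{thm:constant}). The same analysis gives the exact order of the risk under the scaling used in \cite{LZJ}, which is better than \eqref{eq:old} but not minimax (Corollary~\ref{cor:scaling}).

Several ideas come from earlier work. For $\alpha>1/2$, the exponent $1/\alpha$ is familiar from trace theorems for linear fractional equations \cite{Zacher,KimWoo}. Controlling low frequencies by the data and high frequencies by the prior is a known device in linear inverse problems \cite{Ray,KS}. The optimal filter and least favourable prior in a Gaussian sequence model are due to Pinsker \cite{Pinsker}; see also \cite{BL}. We reduce the nonlinear problem to Pinsker's calculation by entropy bounds of PAC-Bayesian type \cite{Catoni} and Talagrand's transport inequality \cite{Talagrand,FU}.

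Section~\ref{sec:setup} fixes the model. Section~\ref{sec:forward} contains the PDE estimates, Section~\ref{sec:posterior} the matching rates, and Section~\ref{sec:constant} the exact constant.

\section{Model, notation, and Bayesian setting}\label{sec:setup}

The constants $c,C>0$, and those implicit in $\lesssim$ and $\simeq$, do not depend on $N$ or on the true parameter within the stated class. Estimates involving $N$ are asserted for large $N$. The symbol $\sim$ means that the ratio tends to one.

Let $\Omega=(0,1)^d$, $d\ge1$, and let $C_0$ be the space of continuous functions on $\bar\Omega$ that vanish on $\partial\Omega$. The Dirichlet operator $A=-\Delta$ has eigenvalues $1<\lambda_1\le\lambda_2\le\cdots$. Its orthonormal eigenfunctions $e_j$ are products of sines, so $\|e_j\|_\infty\le2^{d/2}$. Weyl's law reads
\begin{equation}\label{eq:weyl}
\#\{j:\lambda_j\le K^2\}\sim c_dK^d/d,\qquad c_d=(2\pi)^{-d}|\mathbb S^{d-1}|,
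\end{equation}
and gives $\lambda_j\simeq j^{2/d}$. We put $h_j=(h,e_j)_{L^2}$ and write $\|h\|_s^2=\sum_j\lambda_j^sh_j^2$ for the norm of $\dot H^s$, $s\in\mathbb R$. The projection onto the modes with $\lambda_j\le K^2$ is $P_K$, and $P_K^\perp=I-P_K$. Let $H^s(\Omega)$ be the space of restrictions of $H^s(\mathbb R^d)$. Odd periodic extension shows that $\|h\|_{H^s(\Omega)}\lesssim\|h\|_s$, with equivalence for functions supported in a fixed compact subset of $\Omega$.

Fix $\alpha\in(0,1)$ and $T>0$. On $Q=(0,T)\times\Omega$ we use the normalised norm $\|g\|_Q^2=T^{-1}\int_Qg^2$. The state $u=u_\theta$ solves
\begin{equation}\label{eq:PDE}
\partial_t^\alpha u+Au=f(u)\ \text{ in }Q,\qquad u=0\ \text{ on }(0,T)\times\partial\Omega,\qquad u(0)=\theta,
\end{equation}
where $\partial_t^\alpha$ is the Djrbashian--Caputo derivative. The following condition is in force throughout.

\begin{assumption}\label{ass:f}
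The function $f:\mathbb R\to\mathbb R$ is locally Lipschitz, $f(0)=0$, and $sf(s)\le c_fs^2$ for all $s$ and some $c_f\ge0$.
\end{assumption}

The nonlinearities of \cite{LZJ} are $C^1$ and satisfy this assumption. Indeed, their Lipschitz condition on balls of $L^2$, applied to multiples of indicators of small sets, makes $f$ globally Lipschitz.

In terms of Mittag-Leffler functions, set
\[
F_\lambda(t)=E_{\alpha,1}(-\lambda t^\alpha),\qquad G_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha),\qquad\lambda\ge0 .
\]
We need three classical facts \cite{Pollard,Jin}. The functions $E_{\alpha,1}(-x)$ and $E_{\alpha,\alpha}(-x)$ are Laplace transforms of finite positive measures on $[0,\infty)$. The Laplace transforms of $F_\lambda$ and $G_\lambda$ are $z^{\alpha-1}/(z^\alpha+\lambda)$ and $1/(z^\alpha+\lambda)$. Finally, $F_1(t)\sim t^{-\alpha}/\Gamma(1-\alpha)$ as $t\to\infty$. Equation \eqref{eq:PDE} is understood in the mild sense:
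\begin{equation}\label{eq:mild}
u=S\theta+\cE f(u),\qquad (S\theta)(t)=F_A(t)\theta,\qquad(\cE g)(t)=\int_0^tG_A(t-s)g(s)\,ds .
\end{equation}

The data are $D_N=(X_i,Y_i)_{i\le N}$ with $Y_i=u_\theta(X_i)+\epsilon_i$. The $X_i$ are uniform on $Q$, the $\epsilon_i$ are standard normal, and all are independent. We write $\PP_\theta^N$ and $\EE_\theta$ for the law of $D_N$ and its expectation. Given the true parameter $\theta_0$, we abbreviate $\EE=\EE_{\theta_0}$ and $v_\theta=u_\theta-u_{\theta_0}$. A prior $\Pi_N$ on $C_0$ then has posterior
\begin{equation}\label{eq:bayes}
d\Pi_N(\theta\mid D_N)=Z^{-1}e^{\Lambda(\theta)}d\Pi_N(\theta),\qquad
\Lambda(\theta)=\sum_{i=1}^N\epsilon_iv_\theta(X_i)-\frac12\sum_{i=1}^Nv_\theta(X_i)^2,
\end{equation}
where $\Lambda$ is the log-likelihood ratio and $Z=\int e^\Lambda d\Pi_N$. The posterior mean is denoted by $\bar\theta_N$.

\section{Forward estimates and two-sided stability}\label{sec:forward}

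We begin with well-posedness in the supremum norm. No higher regularity of the solution will be needed.

\begin{lemma}[Forward estimates]\label{lem:forward}
\begin{enumerate}
\item[(i)] If $\|q\|_{L^\infty(Q)}\le L$, then $I-\cE q:g\mapsto g-\cE(qg)$ is an isomorphism of $L^2(Q)$ and of $L^\infty(Q)$. Its norm and that of its inverse are bounded in terms of $L,\alpha,T$. If $q\in C(\bar Q)$, the same holds on $C([0,T];C_0)$.
\item[(ii)] For $\theta\in C_0$, equation \eqref{eq:mild} has a unique solution in $C([0,T];C_0)$, and $\|u_\theta\|_\infty\le E_{\alpha,1}(c_fT^\alpha)\|\theta\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The heat semigroup $e^{-rA}$ is contractive on $L^2$, $L^\infty$ and $C_0$, and strongly continuous on $C_0$. Writing the Mittag-Leffler functions as Laplace transforms of positive measures, we obtain on each of these spaces
\begin{equation}\label{eq:subord}
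\|F_{A+L}(t)\|\le F_L(t),\qquad\|G_{A+L}(t)\|\le G_L(t),\qquad L\ge0 .
\end{equation}
Insert the weight $e^{-zt}$, $z>0$, in the space-time norms. By Young's inequality, time convolution with $G_{A+L}$ then has norm at most $z^{-\alpha}$. A Neumann series with $z^\alpha>2L$ proves (i).

For (ii), let $y(t)=\|\theta\|_\infty E_{\alpha,1}(c_ft^\alpha)$, and let $L$ be a Lipschitz constant of $f$ on $[-y(T),y(T)]$. On this interval $f(s)+Ls$ is nondecreasing. Hence $|f(s)+Ls|\le(c_f+L)y(t)$ whenever $|s|\le y(t)$. Mode by mode, \eqref{eq:mild} is equivalent to
\[
u=F_{A+L}\theta+G_{A+L}*(f(u)+Lu).
\]
Likewise $\partial_t^\alpha y=c_fy$ gives $y=\|\theta\|_\infty F_L+G_L*((c_f+L)y)$. By \eqref{eq:subord}, the right-hand side of the display therefore preserves the closed set
$\{u\in C([0,T];C_0):\|u(t)\|_\infty\le y(t)\text{ for all }t\}$.
It is a contraction there in the weighted norm with $z^\alpha>2L$, which proves existence and the bound. The difference $v$ of two continuous solutions satisfies $(I-\cE q)v=0$ for a bounded $q$, so $v=0$ by (i).
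\end{proof}

The relevant norm on initial states is the one induced by the linear flow:
\[
\|h\|_*^2:=\|Sh\|_Q^2=\sum_jw(\lambda_j)h_j^2,\qquad w(\lambda)=\frac1T\int_0^TF_\lambda(t)^2\,dt .
\]
The weight $w$ is positive, continuous and decreasing, and $w\le1$. In particular $\|h\|_*\le\|h\|_\infty$. Let $\XX$ be the completion of $L^2(\Omega)$ in this norm, and put $\mu=\min\{2,1/\alpha\}\in(1,2]$.

\begin{lemma}[Degree of ill-posedness]\label{lem:weight}
As $\lambda\to\infty$, we have $w(\lambda)\sim w_\alpha\lambda^{-\mu}$ if $\alpha\ne1/2$, and $w(\lambda)\sim\frac2{\pi T}\lambda^{-2}\log\lambda$ if $\alpha=1/2$. Here
\[
w_\alpha=\frac{T^{-2\alpha}}{(1-2\alpha)\Gamma(1-\alpha)^2}\quad(\alpha<\tfrac12),\qquad
w_\alpha=\frac{\cot(\pi\alpha/2)}{\alpha T|\sin(\pi/\alpha)|}\quad(\alpha>\tfrac12).
\]
Consequently, for every $\mu'<\mu$,
\begin{equation}\label{eq:ratio}
(\lambda'/\lambda)^{\mu'}\lesssim w(\lambda)/w(\lambda')\lesssim(\lambda'/\lambda)^\mu,\qquad1\le\lambda\le\lambda' .
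\end{equation}
\end{lemma}

\begin{proof}
A change of variables gives $w(\lambda)=T^{-1}\lambda^{-1/\alpha}\int_0^{T\lambda^{1/\alpha}}F_1(s)^2ds$. For $\alpha\le1/2$ the integral diverges as $\lambda\to\infty$, and the claim follows from $F_1(s)^2\sim s^{-2\alpha}/\Gamma(1-\alpha)^2$. For $\alpha>1/2$ it converges. Plancherel's theorem, with $x$ the $\alpha$-th power of the frequency, yields
\[
\int_0^\infty F_1(s)^2ds=\frac1{\pi\alpha}\int_0^\infty\frac{x^{1-1/\alpha}\,dx}{1+2x\cos(\pi\alpha/2)+x^2}=Tw_\alpha .
\]
The last step uses $\int_0^\infty x^p(1+2x\cos\phi+x^2)^{-1}dx=\pi\sin(p\phi)/(\sin(p\pi)\sin\phi)$, valid for $0<|p|<1$ and $0<\phi<\pi$. Thus on $[1,\infty)$ the weight is comparable to $\lambda^{-\mu}$, or to $\lambda^{-2}\log(2\lambda)$ if $\alpha=1/2$. This implies \eqref{eq:ratio}.
\end{proof}

\begin{theorem}[Two-sided stability]\label{thm:stability}
Let $\theta,\vartheta\in C_0$ have supremum norm at most $R$, and put $h=\theta-\vartheta$. With constants depending on $R$,
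\begin{equation}\label{eq:stability}
\|u_\theta-u_\vartheta\|_Q\simeq\|h\|_*,\qquad\|u_\theta-u_\vartheta\|_\infty\lesssim\|h\|_\infty .
\end{equation}
If $f\in C^1$, the operator $\II_\vartheta=(I-\cE f'(u_\vartheta))^{-1}S$ has the following properties.
\begin{enumerate}
\item[(i)] $\|\II_\vartheta\psi\|_Q\simeq\|\psi\|_*$ on $\XX$, and $\|\II_\vartheta\psi\|_\infty\lesssim\|\psi\|_\infty$ on $C_0$.
\item[(ii)] $\|u_\theta-u_\vartheta-\II_\vartheta h\|_Q\le\varepsilon_R(\|h\|_\infty)\|h\|_*$, where $\varepsilon_R(s)\to0$ as $s\to0$.
\item[(iii)] As an operator from $\XX$ to $L^2(Q)$, $\II_\vartheta-S$ is compact and depends continuously on $\vartheta\in C_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $v=u_\theta-u_\vartheta$. By Lemma~\ref{lem:forward}(ii), $f(u_\theta)-f(u_\vartheta)=qv$ with $\|q\|_\infty\le L(R)$. Subtracting the mild equations gives $(I-\cE q)v=Sh$, so \eqref{eq:stability} follows from Lemma~\ref{lem:forward}(i). The same argument gives (i).

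If $f\in C^1$, take $q=\int_0^1f'(u_\vartheta+sv)\,ds$ and $q_0=f'(u_\vartheta)$. Then
\[
(I-\cE q_0)(v-\II_\vartheta h)=\cE((q-q_0)v).
\]
Since $f'$ is locally uniformly continuous, \eqref{eq:stability} gives (ii). It also shows that $\vartheta\mapsto q_0$ is continuous in the supremum norm, which gives the continuity in (iii).

Finally, $\II_\vartheta-S=\cE q_0\II_\vartheta$, and $\cE$ is compact on $L^2(Q)$. Indeed, $\cE$ is the orthogonal sum of the convolutions with $G_{\lambda_j}$ on $L^2(0,T)$. Each is compact because its kernel is integrable, and its norm is at most $\int_0^\infty G_{\lambda_j}=1/\lambda_j\to0$.
\end{proof}

\begin{rmk}
For $\alpha\neq1/2$, the norm $\|\cdot\|_*$ is equivalent to that of $\dot H^{-\mu}$. When $\alpha>1/2$, the information on a high mode comes mainly from times of order $\lambda_j^{-1/\alpha}$. When $\alpha<1/2$, it comes from times of order one. At $\alpha=1/2$, all dyadic time scales in between contribute equally, which produces the logarithm.
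\end{rmk}

\section{Matching upper and lower bounds of the posterior contraction rate}\label{sec:posterior}

Fix $\gamma>d/2$ and put $\kappa=2\gamma+2\mu+d$. Define the effective sample size
\begin{equation}\label{eq:n}
n=w_\alpha N\quad(\alpha\ne\tfrac12),\qquad n=\frac{4}{\pi T\kappa}N\log N\quad(\alpha=\tfrac12),
\end{equation}
and set $K_*=n^{1/\kappa}$ and $\delta_N^*=(K_*^d/N)^{1/2}$. The rate \eqref{eq:new} has the order of $n^{-(\gamma-\xi)/\kappa}$. By Lemma~\ref{lem:weight},
\begin{equation}\label{eq:balance}
Nw(x^2K_*^2)\sim x^{-2\mu}K_*^{2\gamma+d},\qquad\text{locally uniformly in }x>0 .
\end{equation}

\begin{assumption}\label{ass:prior}
The prior $\Pi_N$ is the law of $\theta'/(\sqrt N\delta_N)$, where $\delta_N^*\lesssim\delta_N\le N^{-c}$ for some $c>0$. Here $\theta'$ is a centred Gaussian element of $C_0$ whose reproducing kernel Hilbert space (RKHS) $\cH$ satisfies $\|\psi\|_\gamma\le C\|\psi\|_{\cH}$. The law of $\theta'$ may depend on $N$, but $C$ may not.
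\end{assumption}

The main example is the prior of \cite{LZJ}. Let $\mathcal K\subset\Omega$ be compact with nonempty interior, and let $\chi\in C_c^\infty(\Omega)$ equal one on $\mathcal K$. Take $\theta'=\chi\mathcal M$, where $\mathcal M$ is a Whittle--Mat\'ern process with RKHS $H^\gamma(\Omega)$. Then $\cH=\chi H^\gamma(\Omega)$ with the quotient norm \cite{GiordanoNickl,NicklBook}. The embedding condition holds, and the class
\[
\Theta_\gamma(B,\mathcal K)=\{\theta:\|\theta\|_\gamma\le B,\ \operatorname{supp}\theta\subset\mathcal K\}
\]
is bounded in $\cH$.

We write $J=N\delta_N^2$, so that the RKHS $\cH_N$ of $\Pi_N$ has norm $\sqrt J\|\cdot\|_{\cH}$. Define the frequency $K=K_N$ by
\begin{equation}\label{eq:K}
K^{-2\gamma}w(K^2)=\delta_N^2 .
\end{equation}
By \eqref{eq:ratio} and \eqref{eq:balance}, $K$ grows at least like a positive power of $N$, and $K^d\lesssim K_*^d\lesssim J$. If $\delta_N\simeq\delta_N^*$, then $K\simeq K_*$.

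For $\xi>-\mu$ and $1\le\lambda\le K^2$, \eqref{eq:ratio} gives $\lambda^\xi/w(\lambda)\lesssim K^{2\xi}/w(K^2)$. Together with the Cauchy--Schwarz inequality for the supremum norms, this yields, for $-\mu<\xi\le\gamma$,
\begin{align}
K^{\gamma-\xi}\|P_K\psi\|_\xi+K^{\gamma-d/2}\|P_K\psi\|_\infty&\lesssim\|\psi\|_*/\delta_N,\label{eq:low}\\
K^{\gamma-\xi}\|P_K^\perp\psi\|_\xi+K^{\gamma-d/2}\|P_K^\perp\psi\|_\infty&\lesssim\|\psi\|_\gamma .\label{eq:high}
\end{align}
The numbers $\omega_j=w(\lambda_j)\lambda_j^{-\gamma}/\delta_N^2$ are nonincreasing and satisfy
\begin{equation}\label{eq:omega}
1\le\omega_j\lesssim(K^2/\lambda_j)^{\gamma+\mu}\ \text{ if }\lambda_j\le K^2,\qquad
\omega_j\le(K^2/\lambda_j)^\gamma\ \text{ if }\lambda_j>K^2 .
\end{equation}
Since $\lambda_j\simeq j^{2/d}$ and $2\gamma>d$, it follows that $\sum_j\log(1+\omega_j)\lesssim K^d\lesssim J$.

\begin{lemma}[Prior estimates]\label{lem:prior}
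Let Assumption~\ref{ass:prior} hold.
\begin{enumerate}
\item[(i)] We have $\int\|\theta\|_\infty d\Pi_N\lesssim J^{-1/2}$. For $-\mu<\xi<\gamma-d/2$, put
\[
p(\theta)=\|P_K\theta\|_\gamma+K^\gamma\|P_K^\perp\theta\|_0+K^{\gamma-\xi}\|P_K^\perp\theta\|_\xi+K^{\gamma-d/2}\|P_K^\perp\theta\|_\infty .
\]
There is $r_0$ such that $\Pi_N(p>r)\le e^{-cr^2J}$ for all $r\ge r_0$.
\item[(ii)] If $\JJ$ is linear and $\|\JJ\psi\|_Q\lesssim\|\psi\|_*$, the eigenvalues $\tau_j$ of the quadratic form $N\|\JJ\psi\|_Q^2$ on $\cH_N$ satisfy
$\sum_j\tau_j/(1+\tau_j)\le\sum_j\log(1+\tau_j)\lesssim J$.
\item[(iii)] If $\|\theta_0\|_{\cH}\le B$, then $\Pi_N(\|\theta-\theta_0\|_*\le C\delta_N,\ \|\theta-\theta_0\|_\infty\le1)\ge e^{-CJ}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The embedding of $\cH$ gives $\operatorname{Var}(\theta',\psi)_{L^2}\lesssim\|\psi\|_{-\gamma}^2$. Hence each of the first three terms of $p$ has second moment $O(K^d/J)=O(1)$.

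For $M\ge1$, the function $(P_{2M}-P_M)\theta'$ is a trigonometric polynomial of degree $O(M)$ with pointwise variance $O(M^{d-2\gamma})$. By Bernstein's inequality, its supremum norm is at most twice its maximum modulus on a grid of $O(M^d)$ points. Its expected supremum norm is thus $O(M^{d/2-\gamma}\sqrt{\log2M})$. Summing over $M=2^k$ proves the first claim. Summing over $M=2^kK$ and using $\log K\lesssim J$ shows that the last term of $p$ has bounded mean.

Gaussian concentration \cite[Chapter 2]{GN} states that $\Pi_N(p>\int p\,d\Pi_N+t\varsigma)\le e^{-t^2/2}$, where $\varsigma$ is the supremum of $p$ on the unit ball of $\cH_N$. By \eqref{eq:high}, $\varsigma\lesssim J^{-1/2}$, and (i) follows.

(ii) If $\psi\in\cH_N$ and $\psi_1=\dots=\psi_{j-1}=0$, then
$N\|\JJ\psi\|_Q^2\lesssim J\omega_j\|\psi\|_\gamma^2\lesssim\omega_j\|\psi\|_{\cH_N}^2$.
The min--max principle gives $\tau_j\lesssim\omega_j$.

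(iii) Take $\JJ=S$ and consider the centred Gaussian measure
\[
d\Pi^\circ=Z_0^{-1}e^{-N\|\theta\|_*^2/2}d\Pi_N,\qquad Z_0=\prod_j(1+\tau_j)^{-1/2}\ge e^{-CJ}.
\]
It satisfies $N\int\|\theta\|_*^2d\Pi^\circ=\sum_j\tau_j/(1+\tau_j)\lesssim J$. Its covariance is dominated by that of $\Pi_N$, so $\int\|\theta\|_\infty d\Pi^\circ\lesssim J^{-1/2}$. For large $C$, the symmetric set $\mathcal B=\{\|\theta\|_*\le C\delta_N,\|\theta\|_\infty\le1\}$ therefore has $\Pi^\circ(\mathcal B)\ge1/2$. Hence $\Pi_N(\mathcal B)\ge Z_0/2$. The Cameron--Martin formula and symmetry give $\Pi_N(\theta_0+\mathcal B)\ge e^{-B^2J/2}\Pi_N(\mathcal B)$.
\end{proof}

We can now prove the upper bound. In place of Sobolev interpolation, we use \eqref{eq:low} below frequency $K$ and the prior tail bound above it.

\begin{theorem}[Posterior contraction]\label{thm:contraction}
Let Assumptions~\ref{ass:f} and~\ref{ass:prior} hold, and let $B>0$. For $-\mu<\xi<\gamma-d/2$ and $b>0$ there is $L$ such that, for large $N$,
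\begin{equation}\label{eq:contraction}
\sup_{\|\theta_0\|_{\cH}\le B}\EE_{\theta_0}\Pi_N\Big(\|u_\theta-u_{\theta_0}\|_Q>L\delta_N\ \text{ or }\ \|\theta-\theta_0\|_\xi>LK_N^{\xi-\gamma}\ \Big|\ D_N\Big)\le e^{-bN\delta_N^2}.
\end{equation}
For $-\mu<\xi\le\gamma$, the posterior mean satisfies
\begin{equation}\label{eq:mean}
\sup_{\|\theta_0\|_{\cH}\le B}\EE_{\theta_0}\|\bar\theta_N-\theta_0\|_\xi^2\lesssim K_N^{2(\xi-\gamma)}.
\end{equation}
For $\delta_N=\delta_N^*$ we have $K_N^{\xi-\gamma}\simeq n^{-(\gamma-\xi)/\kappa}$, which is the rate \eqref{eq:new}.
\end{theorem}

\begin{proof}
Write $\rho=\Pi_N(\cdot\mid D_N)$ and $h=\theta-\theta_0$.

\emph{Step 1: the normalising constant.} If $\|v_\theta\|_\infty\lesssim1$ and $\|v_\theta\|_Q\lesssim\delta_N$, integrating out the noise gives
\begin{equation}\label{eq:mgf}
\EE e^{-\Lambda(\theta)}=\EE e^{2\Lambda(\theta)}=\big(\EE e^{v_\theta(X_1)^2}\big)^N\le e^{CJ}.
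\end{equation}
By \eqref{eq:stability}, this applies on the set in Lemma~\ref{lem:prior}(iii). Restricting the integral $Z$ to that set and applying Jensen's inequality to $x\mapsto1/x$, we get $\EE Z^{-1}\le e^{CJ}$. Now use $x\le\sqrt x$ on $[0,1]$ and the Cauchy--Schwarz inequality. For every Borel set $\mathcal S$ and every test $\phi$,
\begin{equation}\label{eq:master}
\EE\rho(\mathcal S)\le\EE\phi+e^{CJ}\Big(\int_{\mathcal S}\EE_\theta(1-\phi)\,d\Pi_N(\theta)\Big)^{1/2}.
\end{equation}
With $\phi=0$, Lemma~\ref{lem:prior}(i) gives $\EE\rho(p>r)\le e^{-cr^2J}$ for all large $r$. Since $\|\theta\|_\infty\lesssim p(\theta)$, we also have
\begin{equation}\label{eq:fourth}
\EE\int\|h\|_\infty^4\,d\rho\lesssim1 .
\end{equation}

\emph{Step 2: tests.} Fix $r$ so large that $\mathcal F=\{p\le r\}$ satisfies $\EE\rho(\mathcal F^c)\le\frac12e^{-bJ}$. On $\mathcal F$ we have $\|P_K^\perp\theta\|_*\le w(K^2)^{1/2}\|P_K^\perp\theta\|_0\le r\delta_N$. In the norm $\|\cdot\|_*$, the set $P_K\mathcal F$ lies in an ellipsoid with semi-axes $r\delta_N\sqrt{\omega_j}\ge r\delta_N$, $\lambda_j\le K^2$. By a volume comparison, at most $\prod_{\lambda_j\le K^2}3\sqrt{\omega_j}\le e^{CJ}$ balls of radius $r\delta_N$ cover this ellipsoid. Hence $\mathcal S=\mathcal F\cap\{\|h\|_*>L_1\delta_N\}$ is a union of at most $e^{CJ}$ sets of diameter at most $4r\delta_N$.

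The Hellinger distance between the laws of one observation is given by
\[
H^2(\theta,\vartheta)=2-2\,\EE\exp\{-(u_\theta-u_\vartheta)(X_1)^2/8\}.
\]
Since $\mathcal F\cup\{\theta_0\}$ is bounded in $C_0$, \eqref{eq:stability} shows that $H(\theta,\vartheta)\simeq\|\theta-\vartheta\|_*$ there. The Le Cam--Birg\'e theorem \cite[Appendix D]{GvdV} provides a test of $\theta_0$ against $\{\theta:H(\theta,\theta_1)<H(\theta_0,\theta_1)/2\}$ with both errors at most $e^{-cNH^2(\theta_0,\theta_1)}$. Choose one $\theta_1$ in each piece of $\mathcal S$, and let $\phi$ be the maximum of these tests. For large $L_1$, each piece lies in the corresponding alternative. Therefore
\[
\EE\phi\le e^{CJ-cL_1^2J},\qquad\sup_{\theta\in\mathcal S}\EE_\theta(1-\phi)\le e^{-cL_1^2J},
\]
with constants independent of $L_1$. By \eqref{eq:master}, $\EE\rho(\mathcal S)\le\frac12e^{-bJ}$ once $L_1$ is large.

The set $\mathcal A=\mathcal F\setminus\mathcal S$ thus satisfies $\EE\rho(\mathcal A^c)\le e^{-bJ}$. For $\theta\in\mathcal A$, write $h=P_Kh+P_K^\perp\theta-P_K^\perp\theta_0$. Bounding the three terms by \eqref{eq:low}, $p(\theta)\le r$ and \eqref{eq:high}, respectively, and using \eqref{eq:stability}, we find
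\begin{equation}\label{eq:good}
\|h\|_\xi\lesssim K^{\xi-\gamma},\qquad\|h\|_\infty\lesssim K^{d/2-\gamma},\qquad\|v_\theta\|_Q\simeq\|h\|_*\lesssim\delta_N .
\end{equation}
This proves \eqref{eq:contraction}.

\emph{Step 3: the posterior mean.} Take $\mathcal A$ as above with $\xi=0$ and $b=1$. We claim that
\begin{equation}\label{eq:regular}
\EE\,\KL(\rho,\Pi_N)\lesssim J,\qquad
\EE\int\|h\|_*^2\,d\rho\lesssim\delta_N^2,\qquad
N\,\EE\int_{\|h\|_\infty>\eta}\|h\|_\infty^2\,d\rho\to0\quad(\eta>0).
\end{equation}
The last two statements follow from \eqref{eq:fourth}, \eqref{eq:good} and the Cauchy--Schwarz inequality, because $e^{-J}$ decays faster than every power of $N$. For the first, recall the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\int\Psi\,d\rho\le\KL(\rho,\Pi_N)+\log\int e^\Psi d\Pi_N .
\end{equation}
Since $\Lambda\le\frac12\sum_i\epsilon_i^2$, the divergence $\KL(\rho,\Pi_N)=\int\Lambda\,d\rho-\log Z$ is finite. Apply \eqref{eq:DV} with $\Psi=2\Lambda1_{\mathcal A}$ and rearrange:
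\[
\KL(\rho,\Pi_N)\le\log\int e^{2\Lambda1_{\mathcal A}}d\Pi_N+\rho(\mathcal A^c)\sum_i\epsilon_i^2-2\log Z .
\]
The first and third terms have expectation at most $CJ$, by Jensen's inequality and Step~1. The second has expectation $O(Ne^{-J/2})$. This proves \eqref{eq:regular}.

For a continuous linear functional $\Psi$, \eqref{eq:DV} reads $\Psi(\bar\theta_N)-\frac12\int\Psi^2d\Pi_N\le\KL(\rho,\Pi_N)$. The supremum of the left-hand side over $\Psi$ is $\frac12\|\bar\theta_N\|_{\cH_N}^2$. Hence $\EE\|\bar\theta_N-\theta_0\|_\gamma^2\lesssim1$. Also $\EE\|\bar\theta_N-\theta_0\|_*^2\lesssim\delta_N^2$, by \eqref{eq:regular} and convexity. Now \eqref{eq:low} and \eqref{eq:high} give \eqref{eq:mean}.
\end{proof}

The lower bound follows the packing argument of \cite{LZJ}, with \eqref{eq:stability} in place of their forward estimate.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let Assumption~\ref{ass:f} hold, and let $-\mu<\xi<\gamma$ and $B>0$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that
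\[
\liminf_{N\to\infty}\ \inf_{\widehat\theta_N}\ \sup_{\theta\in\Theta_\gamma(B,\mathcal K)}
\PP_\theta^N\Big(\|\widehat\theta_N-\theta\|_{H^\xi(\Omega)}>c_\varepsilon n^{-(\gamma-\xi)/\kappa}\Big)\ge1-\varepsilon ,
\]
where $\widehat\theta_N$ ranges over all estimators. The same holds for estimating $u_\theta$ in $\|\cdot\|_Q$, with threshold $c_\varepsilon\delta_N^*$.
\end{theorem}

\begin{proof}
Fix a nonzero $\varphi\in C_c^\infty(\mathbb R^d)$ and an integer $k\ge\max\{1,\gamma/2\}$. For large $M$, choose $\simeq M^d$ points $y_r$ such that the functions $\varphi(M(\cdot-y_r))$ have disjoint supports in $\mathcal K$. Let $V_M$ be the span of the functions $(\Delta^k\varphi)(M(\cdot-y_r))$. Then
\begin{equation}\label{eq:bumps}
\|\psi\|_s\simeq M^s\|\psi\|_0\quad(|s|\le2k),\qquad\|\psi\|_*^2\simeq w(M^2)\|\psi\|_0^2,\qquad\psi\in V_M .
\end{equation}
Indeed, $A^{\pm k}\psi$ is again a sum of bumps with disjoint supports, which gives the first relation for $s=\pm2k$. Interpolation gives the upper bound for the other $s$, and $\|\psi\|_0^2\le\|\psi\|_s\|\psi\|_{-s}$ gives the lower bound. The second relation follows in the same way from
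\[
w(\lambda)/w(M^2)\lesssim1+(M^2/\lambda)^2,\qquad w(M^2)/w(\lambda)\lesssim1+(\lambda/M^2)^2 .
\]

Take $M=K_*$. By a volume comparison, the $L^2$ unit ball of $V_M$ contains a $\frac12$-separated set with at least $2^{\dim V_M}$ elements. Multiply this set by $\eta M^{-\gamma}$. For small $\eta>0$ the resulting points lie in $\Theta_\gamma(B,\mathcal K)$. By \eqref{eq:bumps}, \eqref{eq:stability} and \eqref{eq:balance}, any two of them satisfy
\[
\|\theta-\vartheta\|_{H^\xi(\Omega)}\simeq\eta M^{\xi-\gamma},\qquad
\|u_\theta-u_\vartheta\|_Q\simeq\eta\delta_N^*,\qquad
\KL(\PP_\theta^N,\PP_\vartheta^N)=\frac N2\|u_\theta-u_\vartheta\|_Q^2\lesssim\eta^2M^d .
\]
By Fano's inequality, every rule for selecting one of these points has maximal error probability at least
$1-(C\eta^2M^d+\log2)/(\dim V_M\log2)$.
This exceeds $1-\varepsilon$ for small $\eta$ and large $N$. Applying it to the point nearest to a given estimator proves both claims.
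\end{proof}

\section{The exact minimax constant}\label{sec:constant}

We first show that, on the scale of the contraction rate, the posterior is close to a Gaussian measure that does not involve $f$. For a linear operator $\JJ$ and $h=\theta-\theta_0$, put
\[
\Lambda_\JJ(\theta)=\sum_{i=1}^N\epsilon_i(\JJ h)(X_i)-\frac N2\|\JJ h\|_Q^2,
\]
and let $\nu_\JJ$ be the probability measure proportional to $e^{\Lambda_\JJ}d\Pi_N$. Let $W_\xi$ be the quadratic Wasserstein distance for the cost $\|\theta-\vartheta\|_\xi^2$, which may take the value $+\infty$.

\begin{lemma}[Removing the nonlinearity]\label{lem:gauss}
Let Assumptions~\ref{ass:f} and~\ref{ass:prior} hold with $f\in C^1$. Suppose there is a fixed linear space $\mathcal V$ whose closure in $\XX$ contains every $\cH_N$, and such that $\|\psi\|_{\cH_N}=o(\sqrt N)$ for each $\psi\in\mathcal V$. Then, for $B>0$ and $-\mu<\xi\le\gamma$,
\[
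\sup_{\|\theta_0\|_{\cH}\le B}\EE_{\theta_0}W_\xi\big(\Pi_N(\cdot\mid D_N),\nu_S\big)^2=o\big(K_N^{2(\xi-\gamma)}\big).
\]
If the law of $\theta'$ does not depend on $N$, the condition holds with $\mathcal V=\cH$.
\end{lemma}

\begin{proof}
The last sentence follows from $\delta_N\to0$. It suffices to prove the estimate along an arbitrary sequence of true parameters $\theta_0=\theta_{0,N}$. Since $\dot H^\gamma$ embeds compactly in $C_0$, we may pass to a subsequence and assume that $\theta_{0,N}\to\theta_\infty$ in $C_0$. Write $\II=\II_{\theta_0}$. By Theorem~\ref{thm:stability}(iii), $\II\to\II_{\theta_\infty}$ in operator norm. Below, $\JJ$ is either $S$ or $\II$.

\emph{Step 1: both measures $\nu_\JJ$ satisfy \eqref{eq:regular}.} Give $\cH_N$ the norm $|\psi|^2=N\|\JJ\psi\|_Q^2+\|\psi\|_{\cH_N}^2$, with inner product $[\cdot,\cdot]$. By \eqref{eq:low} and \eqref{eq:high},
\begin{equation}\label{eq:CM}
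K^{\gamma-\xi}\|\psi\|_\xi+K^{\gamma-d/2}\|\psi\|_\infty\lesssim J^{-1/2}|\psi| .
\end{equation}
Completing the square shows that $h=\beta+\zeta+g$ under $\nu_\JJ$. Here $g$ is centred Gaussian with RKHS norm $|\cdot|$, and $\beta,\zeta\in\cH_N$ are defined by
\begin{equation}\label{eq:normal}
[\beta,\psi]=-\langle\theta_0,\psi\rangle_{\cH_N},\qquad[\zeta,\psi]=\sum_i\epsilon_i(\JJ\psi)(X_i),\qquad\psi\in\cH_N .
\end{equation}
Thus $\beta$ is deterministic and $|\beta|\le B\sqrt J$. Diagonalising the form in Lemma~\ref{lem:prior}(ii), we find that $|\zeta|^2$ and $N\|\JJ g\|_Q^2$ both have mean $\sum_j\tau_j/(1+\tau_j)\lesssim J$, and that
\[
\KL(\nu_\JJ,\Pi_N)\le\tfrac12\|\theta_0+\beta+\zeta\|_{\cH_N}^2+\tfrac12\sum_j\log(1+\tau_j).
\]
This gives the first two parts of \eqref{eq:regular}.

For the third, write $\zeta=\sum_i\epsilon_i\Phi(X_i)$, where $\Phi(x)$ represents $\psi\mapsto(\JJ\psi)(x)$. We have $|\Phi(x)|\lesssim1$ by \eqref{eq:CM}, and $N\EE|\Phi(X_1)|^2=\EE|\zeta|^2\lesssim J$. Hence $\EE\exp\sum_i|\Phi(X_i)|^2\le e^{CJ}$. Given the design, $\zeta$ is Gaussian, so for every integer $k\ge1$,
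\[
\EE|\zeta|^{2k}\le C_k\EE\Big(\sum_i|\Phi(X_i)|^2\Big)^k\le C_k'J^k .
\]
The covariance of $g$ is dominated by that of $\Pi_N$. By \eqref{eq:CM}, Lemma~\ref{lem:prior}(i) and the equivalence of Gaussian moments,
\[
\EE\int\|h\|_\infty^{2k}d\nu_\JJ\le C_k(K^{d-2\gamma}+J^{-1})^k .
\]
The expression in parentheses decays polynomially in $N$. Markov's inequality with large $k$ gives the third part.

\emph{Step 2: the compact part is negligible.} We show that
\begin{equation}\label{eq:compact}
\EE\int\|(\II-S)h\|_Q^2\,d\nu_\JJ=o(\delta_N^2).
\end{equation}
Fix $j$. The functional $\psi\mapsto\psi_j$ has a representer $\varphi$ for $[\cdot,\cdot]$ with $|\varphi|^2\le C_j/N$. Hence $\operatorname{Var}g_j=|\varphi|^2$ and $\EE\zeta_j^2=N\|\JJ\varphi\|_Q^2\le|\varphi|^2$ are both $o(\delta_N^2)$.

The sequence $\beta/\delta_N$ is bounded in $\XX$ and lies in the closure of $\mathcal V$. For $\psi\in\mathcal V$, \eqref{eq:normal} gives
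\[
N\langle\JJ\beta,\JJ\psi\rangle_Q=-\langle\theta_0+\beta,\psi\rangle_{\cH_N}=o(\sqrt{JN})=o(N\delta_N).
\]
Let $\JJ_\infty$ be the limit of $\JJ$. Any weak limit point $\beta_\infty$ of $\beta/\delta_N$ satisfies $\langle\JJ_\infty\beta_\infty,\JJ_\infty\psi\rangle_Q=0$ for all $\psi\in\mathcal V$, and by density for $\psi=\beta_\infty$. So $\beta_\infty=0$. We conclude that $\EE\int\|P_Rh\|_*^2d\nu_\JJ=o(\delta_N^2)$ for each fixed $R$. Moreover,
\[
\|(\II-S)h\|_Q\le\big(\|\II-\II_{\theta_\infty}\|+\|(\II_{\theta_\infty}-S)P_R^\perp\|\big)\|h\|_*+C\|P_Rh\|_* .
\]
By compactness, $\|(\II_{\theta_\infty}-S)P_R^\perp\|\to0$ as $R\to\infty$. Letting first $N$ and then $R$ tend to infinity proves \eqref{eq:compact}.

\emph{Step 3: empirical terms.} Let $\rho$ be any random probability measure satisfying \eqref{eq:regular}. Let $\psi_\theta\in C(\bar Q)$ be a deterministic family, continuous in $\theta$, with $\|\psi_\theta\|_\infty\lesssim\|h\|_\infty$. Put $U(\psi)=\sum_i\psi(X_i)^2-N\|\psi\|_Q^2$. We claim that
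\begin{align}
\EE\int\|\psi_\theta\|_Q^2d\rho=O(\delta_N^2)\quad&\Longrightarrow\quad\EE\int|U(\psi_\theta)|\,d\rho=o(J),\label{eq:design}\\
\EE\int\|\psi_\theta\|_Q^2d\rho=o(\delta_N^2)\quad&\Longrightarrow\quad\EE\int\Big|\sum_i\epsilon_i\psi_\theta(X_i)\Big|\,d\rho=o(J).\label{eq:noise}
\end{align}
Fix $\eta\in(0,1)$. Since $|U(\psi)|\le N\|\psi\|_\infty^2$, the set $\{\|\psi_\theta\|_\infty>\eta\}$ contributes $o(1)$ in \eqref{eq:design}. If $\|\psi\|_\infty\le\eta$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\EE e^{\pm U(\psi)/\eta}\le e^{N\|\psi\|_Q^2}$. Thus
\[
\Psi(\theta)=\big(|U(\psi_\theta)|/\eta-N\|\psi_\theta\|_Q^2\big)1\{\|\psi_\theta\|_\infty\le\eta\}
\]
satisfies $\EE e^{\Psi(\theta)}\le2$. By \eqref{eq:DV} and Jensen's inequality, $\EE\int\Psi d\rho\le CJ$. So the remaining contribution is at most $C\eta J$, with $C$ independent of $\eta$. This proves \eqref{eq:design}.

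For \eqref{eq:noise}, let $T_\theta=\sum_i\epsilon_i\psi_\theta(X_i)/(\sum_i\psi_\theta(X_i)^2)^{1/2}$, with $0/0=0$. Then $\EE e^{T_\theta^2/4}\le\sqrt2$, so \eqref{eq:DV} gives $\EE\int T_\theta^2d\rho\lesssim J$. By \eqref{eq:design}, $\EE\int\sum_i\psi_\theta(X_i)^2d\rho=o(J)$. The Cauchy--Schwarz inequality proves \eqref{eq:noise}.

\emph{Step 4: entropy and transport.} We have $\|v_\theta\|_\infty\lesssim\|h\|_\infty$ for all $\theta\in C_0$. This follows from \eqref{eq:stability} if $\|h\|_\infty\le1$, and from Lemma~\ref{lem:forward}(ii) otherwise. Splitting at $\|h\|_\infty=\eta$ and using Theorem~\ref{thm:stability}(ii), we obtain $\EE\int\|v_\theta-\II h\|_Q^2d\rho=o(\delta_N^2)$ for every $\rho$ satisfying \eqref{eq:regular}. Now
\begin{align*}
\Lambda-\Lambda_\II&=\sum_i\epsilon_i(v_\theta-\II h)(X_i)-\tfrac12U(v_\theta)-\tfrac N2\big(\|v_\theta\|_Q^2-\|\II h\|_Q^2\big),\\
\Lambda_S-\Lambda_\II&=\sum_i\epsilon_i(Sh-\II h)(X_i)-\tfrac N2\big(\|Sh\|_Q^2-\|\II h\|_Q^2\big).
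\end{align*}
By Step~3 and the Cauchy--Schwarz inequality, $\EE\int|\Lambda-\Lambda_\II|d\rho=o(J)$ when $\rho$ is the posterior or $\nu_\II$. Using \eqref{eq:compact}, we likewise get $\EE\int|\Lambda_S-\Lambda_\II|d\rho=o(J)$ when $\rho$ is $\nu_S$ or $\nu_\II$.

For probability measures $d\rho_i\propto e^{\Lambda_i}d\Pi_N$, the normalising constants cancel in
\[
\KL(\rho_1,\rho_2)+\KL(\rho_2,\rho_1)=\int(\Lambda_1-\Lambda_2)\,d(\rho_1-\rho_2).
\]
Therefore $\EE\,\KL(\Pi_N(\cdot\mid D_N),\nu_\II)+\EE\,\KL(\nu_S,\nu_\II)=o(J)$.

Talagrand's inequality \cite{Talagrand,FU} states that, for a Gaussian measure $\nu$ on a separable Banach space with RKHS norm $|\cdot|$, the optimal cost of transporting $\rho$ to $\nu$ with cost function $|\theta-\vartheta|^2$ is at most $2\KL(\rho,\nu)$. With \eqref{eq:CM}, this gives
\[
W_\xi(\rho,\nu_\II)^2\lesssim K^{2(\xi-\gamma)}J^{-1}\KL(\rho,\nu_\II).
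\]
The triangle inequality for $W_\xi$ completes the proof.
\end{proof}

We now define the priors. Fix $-\mu<\xi<\gamma$ and $B>0$. Put $a=\gamma-\xi$ and $m=2\xi+2\mu+d$, so that $\kappa=2a+m$. With $n$ from \eqref{eq:n} and $c_d$ from \eqref{eq:weyl}, let
\[
M=\Big(\frac{B^2\kappa(a+m)\,n}{c_d\,a}\Big)^{1/\kappa},\qquad x_j=\frac{\sqrt{\lambda_j}}M,\qquad s_j^2=\frac1{Nw(\lambda_j)} .
\]
For $\eta\in[0,1]$, let $\Pi_N^\eta$ make the coefficients $\theta_j$ independent centred Gaussians with variances
\[
\sigma_j^2=s_j^2(x_j^{-a}-1)_++\eta K_*^{-d}\lambda_j^{-\gamma}.
\]
The first term is Pinsker's prior. The second adds a small Mat\'ern-type field, which makes the whole Sobolev ball bounded in $\cH$.

\begin{theorem}[Exact minimax risk]\label{thm:constant}
Let Assumption~\ref{ass:f} hold with $f\in C^1$, and let $\gamma>d/2$, $-\mu<\xi<\gamma$ and $B>0$. Then
\[
\lim_{N\to\infty}n^{2a/\kappa}\inf_{\widehat\theta_N}\sup_{\|\theta\|_\gamma\le B}\EE_\theta\|\widehat\theta_N-\theta\|_\xi^2
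=\mathcal P(B):=\frac\kappa mB^{2m/\kappa}\Big(\frac{c_d\,a}{\kappa(a+m)}\Big)^{2a/\kappa}.
\]
For $0<\eta\le1$, the posterior mean under $\Pi_N^\eta$ satisfies
\begin{equation}\label{eq:attain}
\limsup_{N\to\infty}n^{2a/\kappa}\sup_{\|\theta\|_\gamma\le B}\EE_\theta\|\bar\theta_N-\theta\|_\xi^2\le\mathcal P(B)+C\eta^{d/(4\gamma+4\mu)},
\end{equation}
with $C$ independent of $\eta$. It therefore attains $\mathcal P(B)$ if $\eta=\eta_N$ tends to zero slowly enough.
\end{theorem}

\begin{proof}
Take $\delta_N=\delta_N^*$, so that $J=K_*^d$ and $K\simeq M$. By \eqref{eq:ratio} and \eqref{eq:balance},
\begin{equation}\label{eq:sj}
\lambda_j^\xi s_j^2\lesssim M^{-2a}/J\qquad\text{for }x_j\le1 .
\end{equation}
Since $\lambda_j^\gamma=\lambda_j^\xi M^{2a}x_j^{2a}$, it follows that $\lambda_j^\gamma\sigma_j^2\lesssim1/J$ for all $j$. The dyadic estimate in the proof of Lemma~\ref{lem:prior}(i) then shows that $\Pi_N^\eta$ is carried by $C_0$. So Assumption~\ref{ass:prior} holds, with $\|\psi\|_{\cH}^2=\sum_j\psi_j^2/(J\sigma_j^2)$. For each fixed $j$ we have $N\sigma_j^2\to\infty$. Hence Lemma~\ref{lem:gauss} applies with $\mathcal V=\operatorname{span}\{e_j\}$, also when $\eta=0$.

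Under $\nu_S$, the coefficient $\theta_j$ has mean $l_j(\theta_{0,j}+s_jz_j)$ and variance $l_js_j^2$, where
\[
l_j=\frac{\sigma_j^2}{\sigma_j^2+s_j^2},\qquad z_j=s_j\sum_i\epsilon_i(Se_j)(X_i),\qquad\EE z_j=0,\quad\EE z_j^2=1 .
\]
For $\eta=0$, $l_j$ equals $l_j^0=(1-x_j^a)_+$.

By \eqref{eq:balance}, $s_j^2\sim\lambda_j^\mu/n$ uniformly for $\varepsilon\le x_j\le1$. By \eqref{eq:sj}, the terms with $x_j<\varepsilon$ contribute $O(\varepsilon^dM^{-2a})$ to $\sum_j\lambda_j^\xi s_j^2$. Weyl's law and the identity $c_dM^m/n=B^2M^{-2a}\kappa(a+m)/a$ therefore give, for $\varphi\in C[0,1]$,
\begin{equation}\label{eq:riemann}
M^{2a}\sum_{x_j\le1}\lambda_j^\xi s_j^2\varphi(x_j)\longrightarrow\frac{B^2\kappa(a+m)}a\int_0^1x^{m-1}\varphi(x)\,dx .
\end{equation}
Note also that $(\kappa/m)B^2M^{-2a}=\mathcal P(B)n^{-2a/\kappa}$.

\emph{Upper bound.} Let $\eta>0$ and $\|\theta_0\|_\gamma\le B$. Then $\|\theta_0\|_{\cH}\le B/\sqrt\eta$. The $\dot H^\xi$ distance between the means of two measures is at most $W_\xi$. By Lemma~\ref{lem:gauss}, it is thus enough to bound the risk of the mean of $\nu_S$, which is
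\[
\sum_j\lambda_j^\xi(1-l_j)^2\theta_{0,j}^2+\sum_j\lambda_j^\xi s_j^2l_j^2 .
\]
As $1-l_j\le1-l_j^0\le x_j^a$, the first sum is at most $B^2M^{-2a}$. By \eqref{eq:riemann} with $\varphi=(1-x^a)^2$,
\[
\sum_j\lambda_j^\xi s_j^2(l_j^0)^2\sim\frac{2a}mB^2M^{-2a}.
\]
These two contributions add up to $(1+o(1))\mathcal P(B)n^{-2a/\kappa}$.

It remains to compare $l_j$ with $l_j^0$. Since $\omega_j=\lambda_j^{-\gamma}/(Js_j^2)$, we have $0\le l_j-l_j^0\le\min\{1,\eta\omega_j\}$, and $\lambda_j^\xi s_j^2\omega_j\le M^{-2a}/J$ for $x_j>1$. By \eqref{eq:sj} and \eqref{eq:omega},
\[
\sum_j\lambda_j^\xi s_j^2(l_j-l_j^0)^2
\lesssim\frac{M^{-2a}}J\Big(\sum_{x_j\le1}\min\{1,\eta x_j^{-2\gamma-2\mu}\}^2+\eta^2\sum_{x_j>1}x_j^{-2\gamma}\Big)
\lesssim M^{-2a}\eta^{d/(2\gamma+2\mu)} .
\]
Minkowski's inequality now gives \eqref{eq:attain}. A diagonal argument gives the assertion on $\eta_N$.

\emph{Lower bound.} Fix $B'<B$, and let $\Pi_N=\Pi_N^0$ be constructed with $B'$ in place of $B$. Under this prior, $\|\theta\|_{\cH_N}^2$ is chi-squared with $O(J)$ degrees of freedom. Hence $\Pi_N(\|\theta\|_{\cH}\le B'')\to1$ for some $B''$. By \eqref{eq:riemann} with $\varphi=1-x^a$, the total variance of $\nu_S$ in $\dot H^\xi$ is
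\[
\sum_j\lambda_j^\xi s_j^2l_j^0\sim\mathcal P(B')n^{-2a/\kappa}.
\]
The square root of the total variance is $1$-Lipschitz for $W_\xi$. By Lemma~\ref{lem:gauss}, the expected posterior variance thus has the same asymptotics, uniformly over $\|\theta_0\|_{\cH}\le B''$. The Bayes risk is the prior average of the expected posterior variance, so it is at least $(1-o(1))\mathcal P(B')n^{-2a/\kappa}$.

Next, \eqref{eq:riemann} with $\varphi=x^a(1-x^a)$ gives $\int\|\theta\|_\gamma^2d\Pi_N\to B'^2$. As $\lambda_j^\gamma\sigma_j^2\lesssim1/J$, Gaussian concentration yields $\Pi_N(\|\theta\|_\gamma>B)\le e^{-cJ}$. We may restrict attention to estimators with values in $\{\|\theta\|_\gamma\le B\}$, because projection in $\dot H^\xi$ onto this closed convex set does not increase the risk at its points. The maximal risk of such an estimator is at least the Bayes risk minus
\[
\int_{\|\theta\|_\gamma>B}(B+\|\theta\|_\gamma)^2d\Pi_N\lesssim e^{-cJ/2}.
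\]
Letting $N\to\infty$ and then $B'\uparrow B$ finishes the proof.
\end{proof}

Lemma~\ref{lem:gauss} also shows that \eqref{eq:mean} is sharp for every admissible scaling.

\begin{corollary}[Effect of the scaling]\label{cor:scaling}
Let Assumptions~\ref{ass:f} and~\ref{ass:prior} hold with $f\in C^1$ and $\theta'=\chi\mathcal M$. For $-\mu<\xi<\gamma$,
\[
\sup_{\theta_0\in\Theta_\gamma(B,\mathcal K)}\EE_{\theta_0}\|\bar\theta_N-\theta_0\|_{H^\xi(\Omega)}^2\simeq K_N^{2(\xi-\gamma)}.
\]
\end{corollary}

\begin{proof}
All functions involved are supported in $\operatorname{supp}\chi$, so we may use $\|\cdot\|_\xi$. The upper bound is \eqref{eq:mean}. For the lower bound, fix $R\ge1$ and choose $\theta_0\in V_{RK}$ with $\|\theta_0\|_\gamma=B$. The mean of $\nu_S$ is $\theta_0+\beta+\zeta$, with $\EE\zeta=0$. By \eqref{eq:normal}, $[\theta_0+\beta,\psi]=N\langle S\theta_0,S\psi\rangle_Q$, so $|\theta_0+\beta|\le\sqrt N\|\theta_0\|_*$. Choose $\mu'\in(-\xi,\mu)$. Then \eqref{eq:CM}, \eqref{eq:bumps} and \eqref{eq:ratio} give
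\[
\|\theta_0+\beta\|_\xi\lesssim K^{\xi-\gamma}\|\theta_0\|_*/\delta_N\lesssim R^{-\gamma-\mu'}K^{\xi-\gamma},
\qquad\|\theta_0\|_\xi\simeq R^{\xi-\gamma}K^{\xi-\gamma},
\]
with constants independent of $R$. For a large fixed $R$ we obtain $\|\beta\|_\xi\gtrsim K^{\xi-\gamma}$. Lemma~\ref{lem:gauss} transfers this lower bound to the risk of $\bar\theta_N$.
\end{proof}

\begin{rmk}
The scaling $\delta_N=N^{-(\gamma+1)/(2\gamma+2+d)}$ of \cite{LZJ} satisfies Assumption~\ref{ass:prior}, because $\mu>1$. For it, Theorem~\ref{thm:contraction} gives the rate $\delta_N^{(\gamma-\xi)/(\gamma+\mu)}$, with a logarithmic gain at $\alpha=1/2$. This is polynomially faster than \eqref{eq:old} throughout the range considered there, since
\[
\frac{\gamma-\xi}{\gamma+\mu}\ge\frac{\gamma+1}{\gamma+2}\cdot\frac{\gamma-\xi}{\gamma+1}>\frac23\cdot\frac{\bar\gamma-\xi}{\bar\gamma+1}.
\]
By Corollary~\ref{cor:scaling}, the posterior mean nevertheless misses the minimax rate by a power of $N$. Matching bounds thus fail for that scaling and hold for $\delta_N=\delta_N^*$.
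\end{rmk}

\begin{rmk}
Our priors use the smoothness $\gamma$, as does the prior of \cite{LZJ}. The prior in Theorem~\ref{thm:constant} also uses $B$ and $\xi$, and the proof gives no explicit choice of $\eta_N$. We do not address adaptation to unknown smoothness or to an unknown order $\alpha$.
\end{rmk}

\end{document}
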